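\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\operatorname{R}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\theModel}{$2$-Actions-And-$2$-Models}

\title{A Short Proof of the Prior-Sensitivity Bounds\\ for Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The regret of Thompson Sampling depends on the mass $p$ that its prior gives to the true model. For two actions and two models, Liu and Li proved upper bounds of $O(\sqrt{T/p})$ for poor priors and $O(\sqrt{(1-p)T})$ for good priors, assuming bounded likelihood ratios, and they gave matching lower bounds. Their upper bounds come from hitting-time estimates and three recursions for the regret. We replace that analysis by a single one-step inequality for the square root of the posterior odds. Summing it over time bounds the regret by $\sqrt{T(1-p)/p}$, which covers both regimes and needs no assumption on the likelihoods. The same calculation gives $\sqrt{(K-1)T(1-p)/p}$ for $K$ actions and countably many models. These bounds confirm two conjectures of Liu and Li. We also show that their poor-prior lower bound follows from their good-prior lower bound by symmetry.
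\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Thompson Sampling} (TS)~\cite{Tho33} plays a bandit problem by drawing a model from its posterior and acting as if the draw were the truth. Its user must supply a prior, and would like to know how much a good prior saves and how much a poor one costs. Liu and Li~\cite{LL16} determined both rates in a basic case. This paper gives a short, elementary proof of their theorem, in a stronger form. We begin with the setting, and then review the work on which the proof draws.

\subsection{Thompson Sampling for Stochastic Bandits}

There are $K$ actions and a countable set $\Theta$ of models. Under model $\theta$, the rewards $X_{i,t}\in[0,1]$ are independent across steps $t$, and $X_{i,t}$ has a known distribution $\nu_i(\theta)$. This distribution has mean $\mu_i(\theta)$ and density $\ell_i(\theta)(\cdot)$ with respect to a common measure $\nu$. For each model we fix an action $i^*(\theta)$ of largest mean.

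TS starts from a prior $p_1$ on $\Theta$. At step $t$ it draws $\theta$ from $p_t$, plays $I_t=i^*(\theta)$, observes $X_{I_t,t}$, and applies Bayes' rule:
\[
p_{t+1}(\theta)\ \propto\ p_t(\theta)\,\ell_{I_t}(\theta)(X_{I_t,t})\,.
\]
We write $\P^\theta$ and $\E^\theta$ for probability and expectation when $\theta$ generates the rewards. The \emph{(frequentist) regret} of TS under $\theta$ is
\[
\reg_T(\theta)=\E^\theta\sum_{t=1}^T\Big(\max_i\mu_i(\theta)-\mu_{I_t}(\theta)\Big)\,,
\]
and its \emph{Bayes regret} is $\sum_\theta p_1(\theta)\reg_T(\theta)$. Expectations without a superscript are taken under the true model, and $\E_t$ is conditional on the actions and rewards observed before step $t$. Throughout, $p>0$ denotes the prior mass of the true model. The posterior mass of that model then stays positive almost surely.

\subsection{Related Work}

The theorem we reprove and the two lower-bound instances are due to Liu and Li~\cite{LL16}. Theirs is the only earlier proof of the upper bounds that we know. Zhang~\cite{Zha22} later gave a simple example in which TS has linear regret up to time $1/p$, and proposed a modified algorithm that avoids it.

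The outline of our argument comes from the study of Bayes regret. Russo and Van Roy~\cite{RVR16} bound the squared one-step regret by the decrease of a potential, telescope, and finish with the Cauchy--Schwarz inequality. Their potential is the entropy of the optimal action. Lattimore and Szepesv\'ari~\cite{LS19}, whose method is the closest to ours, use the sum of the square roots of its posterior probabilities. Qu, Namkoong and Zeevi~\cite{QNZ25} treat the sum of squared one-step Bayes regrets as an objective in its own right.

Tracking the square root of a likelihood ratio under the true model, through Hellinger affinities, is a standard device in proofs of posterior consistency; see Walker~\cite{Wal04}, who applies it to mixtures over sets of models. Our contribution is Lemma~\ref{lem:step}, which shows that under TS this quantity also controls the frequentist regret.

\section{Main Results}
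\label{sec:main}

As in~\cite{LL16}, the \textbf{\theModel} case is the one with $K=2$ and $\Theta=\{\theta_1,\theta_2\}$. The true model is $\theta_1$, so $p=p_1(\theta_1)$.

\begin{theorem}\label{thm:ub}
In the \theModel\ case, for every $p\in(0,1]$ and $T\ge1$,
\[
\reg_T(\theta_1)\le\sqrt{\frac{(1-p)\,T}{p}}\,.
\]
\end{theorem}

\begin{remark}
Theorem~1 of~\cite{LL16} assumes that $s^{-1}\ell_i(\theta_1)\le\ell_i(\theta_2)\le s\,\ell_i(\theta_1)$ for some $s>1$. It states that the regret is $O(s\sqrt{T/p})$, and that it is $O(s^4\sqrt{(1-p)T})$ when $p\ge1-1/(8s^2)$. Both statements follow from Theorem~\ref{thm:ub}, whose bound is always at most $\sqrt{T/p}$, and is at most $\sqrt{8(1-p)T/7}$ when $p\ge7/8$. In particular the dependence on $s$ can be removed, as Liu and Li conjectured.
\end{remark}

The matching lower bounds are Theorems~2 and~3 of~\cite{LL16}. We restate them, with a better constant in the first.

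\begin{theorem}\label{thm:poor}
Let $0<p\le\frac12$, $T\ge1/p$ and $\Delta=1/\sqrt{8pT}$. Suppose that $\nu_1(\theta_1)=\Bern(\frac12+\Delta)$, $\nu_1(\theta_2)=\Bern(\frac12-\Delta)$, and action $2$ is $\Bern(\frac12)$ under both models. Then $\reg_T(\theta_1)\ge\frac1{20\sqrt2}\sqrt{T/p}$.
\end{theorem}

\begin{theorem}\label{thm:good}
Let $0<p<1$, $T\ge1/(1-p)$ and $\Delta=1/\sqrt{8(1-p)T}$. Suppose that $\nu_2(\theta_1)=\Bern(\frac12-\Delta)$, $\nu_2(\theta_2)=\Bern(\frac12+\Delta)$, and action $1$ is $\Bern(\frac12)$ under both models. Then $\reg_T(\theta_1)\ge\frac1{10\sqrt2}\sqrt{(1-p)T}$.
\end{theorem}

The proof of Theorem~\ref{thm:ub} carries over to any number of actions and models.

\begin{theorem}\label{thm:general}
For $K$ actions, a countable $\Theta$ and a true model $\theta^*$ of prior mass $p>0$, we have $\reg_T(\theta^*)\le\sqrt{(K-1)(1-p)T/p}$.
\end{theorem}

\begin{corollary}\label{cor:general}
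Let $K=2$, and fix a countable $\Theta$ and a prior with $p=p_1(\theta^*)\in(0,1)$. If $T\ge1/\min\{p,1-p\}$, then the supremum of $\reg_T(\theta^*)$ over all choices of reward distributions lies between $\frac1{20}\sqrt{(1-p)T/p}$ and $\sqrt{(1-p)T/p}$.
\end{corollary}

\subsection{Comparison to Previous Results}

The original proof of the upper bounds stops the posterior when it leaves an interval. It estimates exit times and exit probabilities by optional stopping, appealing along the way to a Bayes regret bound from~\cite{BL13}. A dynamic-programming argument shows that the regret is monotone in the prior. Three choices of interval then give three recursions, whose solution yields the constants $1490s$ and $14560s^4$. Our proof needs none of these steps and does not split into cases by the size of $p$ or of the gap. It uses only Bayes' rule, Jensen's inequality and the Cauchy--Schwarz inequality.

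Another short route, discussed in~\cite{LL16}, is to divide the Bayes regret bound of~\cite{RVR16} by $p$. This does not recover the theorem. With two models it loses a factor $\sqrt{\log(1/p)}$ for poor priors and $\sqrt{\log(1/(1-p))}$ for good ones. With two actions and many models it gives only $O(\sqrt T/p)$ for poor priors. Liu and Li conjectured that their lower bounds remain tight with many models, and Corollary~\ref{cor:general} confirms this.

\section{Preliminaries}
\label{sec:prelim}

We need two elementary facts. First, if $x,y\ge0$ and $x+y\le1$, then for all real $u,v$,
\begin{equation}\label{eq:cs}
xu^2+yv^2\ \ge\ xy\,(u+v)^2\,,
\end{equation}
because $(x+y)(xu^2+yv^2)=xy(u+v)^2+(xu-yv)^2$. The second is a form of Le Cam's inequality (see~\cite[Section~2.4]{Tsy09}), which we give with its usual proof.

\begin{lemma}\label{lem:lecam}
If $f$ and $g$ are probability densities on $[0,1]$ whose means differ by $\delta\ge0$, then $\big(\int\sqrt{fg}\dd\nu\big)^2\le1-\delta^2$.
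\end{lemma}

\begin{proof}
Let $d=\int(f-g)_+\dd\nu=\int(g-f)_+\dd\nu$. Since both distributions live on $[0,1]$, we have $\delta\le d$. By Cauchy--Schwarz,
\[
\Big(\int\sqrt{fg}\dd\nu\Big)^2\le\int\min\{f,g\}\dd\nu\,\int\max\{f,g\}\dd\nu=(1-d)(1+d)\le1-\delta^2.
\]
\qed
\end{proof}

\section{Upper Bounds}
\label{sec:ub}

We start with the \theModel\ case. If $i^*(\theta_1)=i^*(\theta_2)$ the regret is zero, so we may label the actions so that $i^*(\theta_i)=i$. Put
\[
\Delta=\mu_1(\theta_1)-\mu_2(\theta_1)\,,\qquad x_t=p_t(\theta_1)\,,\qquad y_t=p_t(\theta_2)\,,\qquad Z_t=\sqrt{y_t/x_t}\,.
\]
At step $t$, TS plays actions $1$ and $2$ with probabilities $x_t$ and $y_t$. Its conditional expected regret in that step is therefore $\Delta y_t$.

\begin{lemma}[One-Step Inequality]\label{lem:step}
For every $t\ge1$,
\[
(\E_tZ_{t+1})^2+(\Delta y_t)^2\le Z_t^2\,.
\]
\end{lemma}

\begin{proof}
Let $\rho_i=\int\sqrt{\ell_i(\theta_1)\ell_i(\theta_2)}\dd\nu$ and $\delta_i=|\mu_i(\theta_1)-\mu_i(\theta_2)|$. Since $\mu_2(\theta_2)\ge\mu_1(\theta_2)$, we have $\delta_1+\delta_2\ge\Delta$. When action $i$ is played, Bayes' rule multiplies $Z_t$ by $\sqrt{\ell_i(\theta_2)/\ell_i(\theta_1)}$, evaluated at the observed reward. Under $\theta_1$ this factor has mean $\rho_i$. Hence
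\begin{align*}
(\E_tZ_{t+1})^2&=Z_t^2\,(x_t\rho_1+y_t\rho_2)^2\\
&\le Z_t^2\,(x_t\rho_1^2+y_t\rho_2^2)&&\text{by Jensen's inequality}\\
&\le Z_t^2\,(1-x_t\delta_1^2-y_t\delta_2^2)&&\text{by Lemma~\ref{lem:lecam}}\\
&\le Z_t^2\,(1-x_ty_t\Delta^2)&&\text{by \eqref{eq:cs}.}
\end{align*}
As $Z_t^2=y_t/x_t$, the last expression equals $Z_t^2-(\Delta y_t)^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ub}]
Let $z_t=\E Z_t$, and let $r_t=\E[\Delta y_t]$ be the expected regret of step $t$. By convexity of the Euclidean norm and Lemma~\ref{lem:step},
\[
\sqrt{z_{t+1}^2+r_t^2}\ \le\ \E\sqrt{(\E_tZ_{t+1})^2+(\Delta y_t)^2}\ \le\ z_t\,.
\]
Thus every $z_t$ is finite and $r_t^2\le z_t^2-z_{t+1}^2$. Telescoping gives $\sum_{t\ge1}r_t^2\le z_1^2=(1-p)/p$. By Cauchy--Schwarz, $\reg_T(\theta_1)=\sum_{t=1}^Tr_t\le\sqrt{(1-p)T/p}$. \qed
\end{proof}

This completes the proof of the main theorem.\footnote{Fixing $i^*(\theta)$ in advance is only a convenience. A tie under $\theta_1$ makes the regret zero. If a tie under $\theta_2$ is broken by any other rule, action $2$ is played with some conditional probability $u_t\le y_t$. The calculation in Lemma~\ref{lem:step}, with weights $1-u_t$ and $u_t$, gives $Z_t^2-(\E_tZ_{t+1})^2\ge Z_t^2(1-u_t)u_t\Delta^2\ge(\Delta u_t)^2$, and the proof ends in the same way.} For the general case we treat one action at a time. The posterior mixture of the models that recommend this action takes the place of $\theta_2$.

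\begin{proof}[of Theorem~\ref{thm:general}]
Let $\Theta_i=\{\theta:i^*(\theta)=i\}$, so that TS plays $i$ at step $t$ with probability $p_t(\Theta_i)$. Label the actions so that $\theta^*\in\Theta_1$. Fix $j\ne1$ and put
\[
\Delta_j=\mu_1(\theta^*)-\mu_j(\theta^*)\,,\qquad x_t=p_t(\theta^*)\,,\qquad y_t=p_t(\Theta_j)\,,\qquad Z_t=\sqrt{y_t/x_t}\,.
\]
We claim that $(\E_tZ_{t+1})^2+(\Delta_jy_t)^2\le Z_t^2$. If $y_t=0$, all three terms vanish. Otherwise, define for each action $i$ the density
\[
g_i=\frac1{y_t}\sum_{\theta\in\Theta_j}p_t(\theta)\,\ell_i(\theta)\,.
\]
Let $m_i$ be its mean, and set $\rho_i=\int\sqrt{\ell_i(\theta^*)g_i}\dd\nu$ and $\delta_i=|\mu_i(\theta^*)-m_i|$. Action $j$ is optimal in every model of $\Theta_j$, so $m_j\ge m_1$ and therefore $\delta_1+\delta_j\ge\Delta_j$. Playing $i$ multiplies $Z_t$ by $\sqrt{g_i/\ell_i(\theta^*)}$ at the observed reward, a factor of conditional mean $\rho_i$. We apply Jensen's inequality and Lemma~\ref{lem:lecam}, then $p_t(\Theta_1)\ge x_t$, and finally~\eqref{eq:cs}:
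\begin{align*}
(\E_tZ_{t+1})^2&=Z_t^2\Big(\sum_ip_t(\Theta_i)\rho_i\Big)^2\le Z_t^2\Big(1-\sum_ip_t(\Theta_i)\delta_i^2\Big)\\
&\le Z_t^2\,(1-x_t\delta_1^2-y_t\delta_j^2)\le Z_t^2-(\Delta_jy_t)^2\,.
\end{align*}
This proves the claim. Summing over time as in the proof of Theorem~\ref{thm:ub} gives $\sum_{t=1}^T\E[\Delta_jy_t]\le\sqrt T\,Z_1$. Since $\sum_{j\ne1}p_1(\Theta_j)\le1-p$, we conclude that
\[
\reg_T(\theta^*)\le\sum_{j\ne1}\sqrt{\frac{p_1(\Theta_j)\,T}{p}}\le\sqrt{\frac{(K-1)(1-p)\,T}{p}}\,.
\]
\qed
\end{proof}

\section{Lower Bounds}
\label{sec:lb}

We return to two models, with $x_t=p_t(\theta_1)$ and $y_t=p_t(\theta_2)$. Liu and Li's proof for good priors is already short, and we include their argument for completeness. We then deduce the poor-prior bound from it, which replaces their separate optional-stopping proof.

\begin{proof}[of Theorem~\ref{thm:good}]
Action $1$ leaves the odds $x_t/y_t$ unchanged. Action $2$, played with probability $y_t$, multiplies them by a factor of mean
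\[
\frac{(\frac12-\Delta)^2}{\frac12+\Delta}+\frac{(\frac12+\Delta)^2}{\frac12-\Delta}=1+\frac{16\Delta^2}{1-4\Delta^2}\le1+32\Delta^2\,,
\]
where we used $\Delta^2\le\frac18$. Since $1/y_t=1+x_t/y_t$, it follows that $\E_t[1/y_{t+1}]\le1/y_t+32\Delta^2$. So for $t\le T$,
\[
\E[1/y_t]\le\frac1{1-p}+32\Delta^2T=\frac5{1-p}\,.
\]
Jensen's inequality gives $\E y_t\ge(1-p)/5$, and so $\reg_T(\theta_1)\ge\Delta T(1-p)/5=\frac1{10\sqrt2}\sqrt{(1-p)T}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:poor}]
We use the probability-matching property of TS (see, e.g.,~\cite{RVR16}). If the model is itself drawn from the prior, then the posterior probability $x_t$ has mean $p$, so action $1$ is played at step $t$ with overall probability $p$. That is, $p\,\P^{\theta_1}(I_t=1)+(1-p)\,\P^{\theta_2}(I_t=1)=p$, or equivalently
\[
p\,\P^{\theta_1}(I_t=2)=(1-p)\,\P^{\theta_2}(I_t=1)\,.
\]
The suboptimal action costs $\Delta$ under either model, so $p\reg_T(\theta_1)=(1-p)\reg_T(\theta_2)$.

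Now exchange the names of the two models and of the two actions. The instance becomes that of Theorem~\ref{thm:good}, with $1-p$ in place of $p$. Hence $\reg_T(\theta_2)\ge\frac1{10\sqrt2}\sqrt{pT}$, and
\begin{equation}\label{eq:poor}
\reg_T(\theta_1)\ge\frac{1-p}{10\sqrt2}\sqrt{\frac Tp}\,.
\end{equation}
The theorem follows because $1-p\ge\frac12$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:general}]
The upper bound is Theorem~\ref{thm:general}. For the lower bound, follow~\cite{LL16} in making $\theta^*$ a copy of $\theta_1$ and every other model a copy of $\theta_2$. TS then acts exactly as it does with two models. Apply~\eqref{eq:poor} if $p\le\frac12$, and Theorem~\ref{thm:good} if $p\ge\frac12$. In both cases the regret is at least
\[
\frac{\sqrt{\max\{p,1-p\}}}{10\sqrt2}\sqrt{\frac{(1-p)T}p}\ \ge\ \frac1{20}\sqrt{\frac{(1-p)T}p}\,.
\]
\qed
\end{proof}

\section{Conclusions}

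The poor-prior and good-prior upper bounds for Thompson Sampling have a common cause. With two actions, the squares of the expected one-step regrets sum to at most $(1-p)/p$, the prior odds against the true model. This follows from a one-step calculation that needs no smoothness and allows countably many models. Together with the lower bounds, it determines the worst-case regret for two actions within a factor of $20$.

With more actions, we do not claim that the factor $\sqrt{K-1}$ in Theorem~\ref{thm:general} is necessary when $p$ is small. The exact joint dependence on $K$ and $p$ is a natural next question.

\end{document}
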